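\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\gmle}{\Gamma_{\mathrm{MLE}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Fit What You Can Resolve:\\ Near-Optimal Gaussian Deconvolution\\ in Polynomial Time by Annealing}
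\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian location mixture is a distribution $\rho$ of means, observed through Gaussian noise. \citet{qr} showed that annealed score matching estimates the means of a finite mixture with asymptotic variance polynomial in that of maximum likelihood. That guarantee is local and asymptotic, and it comes without an efficient algorithm. Known polynomial-time algorithms for the means require separation, a form of linear independence, or few components.

We show that statistical feasibility can replace these conditions. Let $\eta$ be the minimax Wasserstein error, from $N$ samples, of an estimator that is told the support of $\rho$ and has unlimited time. For every fixed $\gamma>0$ we give an annealing algorithm that is not told the support, uses $\poly(N)$ samples and time, and has error $\max(\eta,1/N)^{1-\gamma}$ up to a logarithmic factor. The support may be any compact set, finite or not. We assume only that the dimension and the radius are at most $N$, and that $\rho$ has local mass at least $1/N$ at scale $\sqrt{\log N}$. As a consequence, every finite mixture with a known shared covariance can be recovered in time polynomial in the dimension, the radius and the norm of the inverse Fisher information, and the Cram\'er--Rao bound can be attained in polynomial time.
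\end{abstract}

\section{Introduction}

Suppose we observe independent copies of $X=\mu+Z$, where $\mu\sim\rho$ and $Z\sim\cN(0,I_d)$, and we wish to estimate $\rho$. If $\rho$ has $K$ atoms, this is parameter estimation for a mixture of $K$ Gaussians. In general it is Gaussian deconvolution: learning a clean distribution from noisy samples. Any known shared covariance reduces to the identity by a linear change of variables.

These mixtures are the standard test case for score-based estimation of multimodal distributions. Plain score matching can be far less efficient on multimodal data than maximum likelihood \citep{khr}. Annealing the noise level \citep{se} is the usual remedy. \citet{qr} proved that an annealed score matching loss estimates $K$ means in a ball of radius $D$ with asymptotic covariance of norm at most $\poly(D,d)\|\gmle\|_{OP}^2$. Here $\gmle$ is the inverse Fisher information. Their bound makes no reference to separation or to $K$. It compares the estimator with what is statistically possible for the mixture at hand.

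However, the bound concerns a local minimizer of a nonconvex loss as the sample size tends to infinity. The purpose of replacing maximum likelihood is to save computation, so the underlying question remains:
\begin{center}
\emph{If a mixture can be recovered from polynomially many samples,\\ can it be recovered in polynomial time?}
\end{center}
We answer this question affirmatively, under a mild lower bound on local mass. There are two main results.

\begin{enumerate}[leftmargin=*]
\item \textbf{Near-optimal deconvolution for every support} (Theorem~\ref{t:main}). A single polynomial-time algorithm competes with the best estimator that knows the support of $\rho$. It pays a polynomial in the sample size, and an arbitrarily small power and a logarithm in the accuracy. The number of components does not enter and may be infinite. The algorithm also reports a valid bound on its own error.
\item \textbf{Fisher information suffices for computation} (Theorem~\ref{t:fisher}). Every finite mixture can be recovered to accuracy $\epsilon$ in time $\poly(d,D,\|\gmle\|_{OP},1/\epsilon)$, without a warm start. A final concave maximization attains the Cram\'er--Rao bound, with an explicit polynomial requirement on the sample size.
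\end{enumerate}

Annealing plays a computational role here. Centers found at one noise level let us learn features for the next, and the features give a denoiser that finds better centers. The process can be continued \emph{below} the noise level of the data, and we show that it stops only near the statistical limit.

\subsection{Discussion and related work}

\paragraph{Recovering the means:} Polynomial-time algorithms are known for a fixed number of components \citep{mv,dwyz}, and for linearly independent or smoothed means \citep{hk,bcmv,abgrv}. \citet{rv} showed that separation of order $\sqrt{\log K}$ is the worst-case statistical threshold in high dimension. \citet{ll} gave a polynomial-time algorithm at separation $\log^{1/2+c}K$. \citet{dk24} reached the threshold when all pairwise distances are comparable, and \citet{qiao} treated low dimensions. Each of these results uses one sufficient condition for statistical recovery. Theorem~\ref{t:main} uses statistical recoverability itself, so it also covers arbitrary configurations below the worst-case threshold and continuous mixing distributions. \citet{kklz} remove separation for certain non-Gaussian components. When the covariance is unknown, statistical query lower bounds are evidence against any such theorem \citep{dks}.

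\paragraph{Scores and densities:} \citet{ckmm} proved that a diffusion loss is asymptotically efficient. Estimating the density of the noisy observations requires no separation; see \citet{dk20,dk24}, \citet{hc} and \citet{dd} for finite mixtures. Closest to our setting, \citet{gkl} use diffusion models to learn the noisy distribution of continuous mixtures in quasi-polynomial time, under a local mass assumption like ours. An improper estimate of the noisy distribution does not by itself supply a mixing distribution, which is our target.

\paragraph{Techniques:} Several ingredients come from earlier work. Refining centers by denoising within Voronoi cells is due to \citet{gkl}. Compressing a tensor power one factor at a time is due to \citet{ll} and \citet{dk24}. Their analyses use that the moment matrices have rank $K$; ours uses only a trace bound. Optimizing over squared polynomial densities by an eigenvalue computation goes back to \citet{las}. Rounding by a random Gaussian contraction and matrix concentration appears in \citet{mss}. The duality between two-point lower bounds and linear estimators is classical \citep{dl,pw}. We build partitions of unity from random partitions, as in \citet{ln}, using the random shifts of \citet{mpx}. The new step that connects these is Proposition~\ref{p:partition}. It turns the existence of an arbitrary good estimator into a sum-of-squares transport plan, which an algorithm can search for.

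\section{Preliminaries}

\subsection{Mixtures and the oracle risk}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $B(x,t)$ for a closed ball. A set $\cZ$ is an \emph{$R$-cover} of $S$ if every point of $S$ is within $R$ of $\cZ$. The density of $X$ is $p_\rho=\rho*\cN(0,I_d)$. The Wasserstein distance $W_1(\rho,\rho')$ is the supremum of $\int f\,d(\rho-\rho')$ over $1$-Lipschitz $f$. For bounded measurable $h$, put
\[
P_\sigma h(\mu)=\E\, h(\mu+\sigma Z),\qquad P=P_1 .
\]

\begin{defn}[Oracle risk]
For a compact set $S\subset\R^d$, let
\[
\risk_n(S)=\inf_{\hat\rho}\ \sup_{\rho':\,\rho'(S)=1}\ \E_{X_1,\dots,X_n\sim p_{\rho'}} W_1\big(\hat\rho(X_1,\dots,X_n),\rho'\big).
\]
The estimator may be randomized, may depend on $S$, and has no computational constraint.
\end{defn}

One parameter $N\ge2$ measures the size of the problem. Throughout, $L=\log N$.

\begin{assumption}\label{a:main}
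We have $d\le N$, the support $S$ of $\rho$ lies in $B(0,N)$, and $\rho(B(\mu,\sqrt L))\ge1/N$ for every $\mu\in S$.
\end{assumption}

The last condition holds for a finite mixture whenever $N\ge1/w_{\min}$, where $w_{\min}$ is the smallest weight. It holds for every $\rho$ whose support has diameter at most $\sqrt L$.

We count arithmetic operations on real numbers and allow Gaussian sampling. Polynomial means $N^{O(1)}$. \emph{With high probability} means with failure probability at most $N^{-b}$, where the constant $b$ can be prescribed at polynomial cost. Implicit constants may depend on $\gamma$. We may assume that $N$ exceeds a large constant, since Assumption~\ref{a:main} is preserved when $N$ increases.

\subsection{Independent views and cells}

An observation $Y\sim\cN(\mu,vI)$ can be split into $J$ \emph{views}. Draw independent standard Gaussian vectors $W_1,\dots,W_J$ with average $\bar W$, and set $Y_j=Y+\sqrt{Jv}\,(W_j-\bar W)$. Computing covariances shows that, given $\mu$, the $Y_j$ are independent with law $\cN(\mu,JvI)$.

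\begin{lemma}[Nearest center]\label{l:voronoi}
Let $\cZ$ be finite, let $\dist(\mu,\cZ)\le R$, and let $Y\sim\cN(\mu,vI)$. A given $z\in\cZ$ is a nearest point of $\cZ$ to $Y$ with probability at most $\exp(-(\|\mu-z\|-R)_+^2/(8v))$.
\end{lemma}
\begin{proof}
Assume $\|\mu-z\|>R$, and take $z'\in\cZ$ within $R$ of $\mu$. If $\|Y-z\|\le\|Y-z'\|$, then $2\langle Y-\mu,z-z'\rangle\ge\|\mu-z\|^2-\|\mu-z'\|^2$. Divide by $\|z-z'\|\le\|\mu-z\|+\|\mu-z'\|$. This shows that a fixed $\cN(0,v)$ variable is at least $(\|\mu-z\|-R)/2$.
\end{proof}

Let $\cZ$ be a finite $R$-cover of $S$. Split each sample into two views, and assign it to the center nearest to the first view. Let $\pi_z(\mu)$ be the probability of assignment to $z$ given $\mu$. The \emph{cell} of $z$ is the measure $\nu_z=\pi_z\rho$. We have $\sum_z\nu_z=\rho$ and
\begin{equation}\label{e:window}
\pi_z(\mu)\le\exp\big(-(\|\mu-z\|-R)_+^2/16\big)\qquad(\mu\in S).
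\end{equation}
Given $\mu$, the second view has law $\cN(\mu,2I)$ and is independent of the assignment. So restricting to a cell reweights the means and leaves the noise Gaussian.

\subsection{Matrix concentration}

\begin{lemma}[\citealp{tropp}, Theorem 4.1]\label{l:tropp}
Let $T_1,\dots,T_d$ be self-adjoint operators on an $r$-dimensional inner product space with $\|\sum_aT_a^2\|_{OP}\le v$, and let $Z\sim\cN(0,I_d)$. Then $\Pr[\|\sum_aZ_aT_a\|_{OP}\ge x]\le2r\,e^{-x^2/(2v)}$ for all $x\ge0$.
\end{lemma}

\section{A Framework for Gaussian Deconvolution}

\begin{theorem}[Main, near-optimal deconvolution in polynomial time]\label{t:main}
For every $\gamma\in(0,1)$ there are a constant $C$ and an algorithm with the following property. The algorithm is given $N$ and samples from $p_\rho$, and uses at most $N^C$ samples and operations. Suppose that Assumption~\ref{a:main} holds. Let
\[
\eta=\max\{\risk_N(S),\,1/N\},
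\]
and let $M$ be the larger of $2$ and the size of a smallest $9\eta$-cover of $S$ contained in $S$. Then $M\le4N$. With probability at least $1-1/N$, the algorithm outputs a finitely supported distribution $\hat\rho$ and a number $\hat e$ such that
\[
W_1(\hat\rho,\rho)\ \le\ \hat e\ \le\ C\,(\eta\log M)^{1-\gamma}(\log N)^{\gamma/2}.
\]
\end{theorem}

\begin{remark}
Suppose that a finite mixture has means in $B(0,D)$ and that $\risk_n(S)\le An^{-c}$ for all $n$, where $c>0$ is a constant. Then accuracy $\epsilon$ is reached in time $\poly(A,d,D,1/w_{\min},1/\epsilon)$. The error bound contains no factor of $d$ or of the radius, so it also applies at slow rates. An example is the rate $\log\log n/\log n$ for distributions on an interval \citep{wy}.
\end{remark}

\begin{remark}
The benchmark is not inflated by distributions that violate Assumption~\ref{a:main}. Restrict the supremum in $\risk_n(S)$ to $\rho'\ge\rho/2$, and allow the estimator to know $\rho$. The risk then falls by a factor of at most $4$. Indeed, samples for any $\rho''$ on $S$ can be converted to samples for $(\rho+\rho'')/2$, and the resulting estimate can be projected onto distributions of that form.
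\end{remark}

The proof rests on two propositions. The first is statistical. It says that a small oracle risk yields an approximate partition of unity on $S$ whose pieces are squares of smoothed bounded functions and have width close to $\eta$.

\begin{prop}[Partitions of unity from the oracle risk]\label{p:partition}
Let $\eta$ and $M$ be as in Theorem~\ref{t:main}.
\begin{enumerate}[leftmargin=*]
\item Every subset of $S$ with pairwise distances greater than $8\eta$ has fewer than $4N$ points. In particular, $M\le4N$.
\item For each integer $k\ge1$ there is a constant $C_k\ge1$ with the following property. Let $\sigma_k=1/(\sqrt2\,k)$, let $\Lambda\ge C_k$, and let $x_1,\dots,x_M\in\R^d$. There are a discrete random variable $\omega$ and functions $u_{\omega,j}=P_{\sigma_k}h_{\omega,j}$, $j\le M$, with $\|h_{\omega,j}\|_\infty\le N^{C_k}$, such that every $\mu\in S$ satisfies $|u_{\omega,j}(\mu)|\le C_k$ and
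\begin{align}
\Big|\E_\omega\sum_ju_{\omega,j}(\mu)^2-1\Big|&\le C_k\Lambda^{-k},\label{e:unity}\\
\E_\omega\sum_ju_{\omega,j}(\mu)^2\|\mu-x_j\|^2&\le C_k\Big(\min_j\|\mu-x_j\|^2+(\eta\Lambda^2\log M)^2+\Lambda^{-2k}\max_j\|\mu-x_j\|^2\Big).\label{e:width}
\end{align}
\end{enumerate}
\end{prop}

These functions depend on the unknown set $S$, and we cannot compute them. The second proposition says that we can learn one space of polynomial dimension that approximately contains all of them.

\begin{prop}[Learning a feature space]\label{p:features}
Fix constants $b,c>0$. Suppose we are given an $R$-cover $\cZ\subset B(0,5N)$ of $S$, with $|\cZ|\le N$ and $\sqrt L\le R\le N$. Let $\nu$ be one of its cells. In polynomial time we can construct a map $F:\R^d\to\R^r$ such that, with high probability, $r\le N^{O(1)}$ and the space $\cF=\{\langle v,F\rangle:v\in\R^r\}$ has the following properties.
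\begin{enumerate}[leftmargin=*]
\item (Approximation) For every $\sigma\ge cR/\sqrt L$ and every $h$ with $\|h\|_\infty\le N^b$, some $u\in\cF$ satisfies $\|P_\sigma h-u\|_{L^4(\nu)}\le N^{-10}$.
\item (Conditioning) $\int FF^\top d\nu\succeq N^{-O(1)}I$.
\item (Access) The integrals of $1$, $FF^\top$, $\mu_aFF^\top$ for $a\le d$, $\|\mu\|^2FF^\top$ and $F^{\otimes4}$ against $\nu$ can be estimated to any inverse polynomial accuracy, in polynomial time and with high probability.
\end{enumerate}
\end{prop}

The constant $c$ can be arbitrarily small. So once $R=O(\sqrt L)$, the space covers noise levels such as $\sigma_k$ that lie below the noise in the data. The two propositions are proved in Appendices~\ref{s:partition} and~\ref{s:features}.

\section{Computational Benefits of Annealing}

We now describe the algorithm and prove Theorem~\ref{t:main}. Every step uses fresh samples and fresh randomness.

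\subsection{Denoising with an eigenvector}

Fix a cell $\nu$ and its feature space $\cF$. A function $u\in\cF$ with $\|u\|_{L^2(\nu)}=1$ defines a probability distribution $u^2\nu$ on $S$. Put
\[
\rad(x)^2=\min_{u\in\cF,\ \|u\|_{L^2(\nu)}=1}\ \int u^2\|\mu-x\|^2\,d\nu ,
\]
with $\rad=\infty$ if $\cF=\{0\}$. This is a generalized eigenvalue problem. To denoise a point $y$, we take a minimizer $u_y$ for $\rad(y)$ and return the mean of $u_y^2\nu$.

For $1/N\le t\le N$, the procedure $\textsc{Search}(z,t)$ repeats the following steps polynomially many times. It returns nothing if $\cF=\{0\}$.
\begin{enumerate}[leftmargin=*]
\item Draw $y\sim\cN(z,\sigma^2I)$ with $\sigma^2=t^2/(8\log(8r))$. Discard it if $\|y\|>N^3$.
\item Compute a minimizer $u_y$ for $\rad(y)^2$, up to additive error $t^2$ in the objective.
\item Compute, up to error $t/10$, the mean of $u_y^2\nu$ and its root mean square distance from that mean. Return the computed mean if the computed distance is at most $3t$.
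\end{enumerate}
Parts 2 and 3 of Proposition~\ref{p:features} provide these accuracies.

\begin{lemma}[Search]\label{l:search}
Every point returned by $\textsc{Search}(z,t)$ is within $4t$ of $S$. If $x\in S$ satisfies $\rad(x)\le t$ and $\|x-z\|\le200t$, then with high probability some returned point is within $3t$ of $x$.
\end{lemma}
\begin{proof}
The first claim holds because $u_y^2\nu$ is supported on $S$.

For the second claim, first suppose that $y=x+\sigma Z$. Let $H(\mu)=t^2+\|\mu-x\|^2$, and give $\cF$ the inner product of $L^2(H\nu)$. Let $T_a$ be multiplication by $(\mu-x)_a/H$ followed by orthogonal projection onto $\cF$. These operators are self-adjoint on $\cF$. Since $\|\mu-x\|/H\le1/(2t)$, they satisfy $\sum_aT_a^2\preceq I/(4t^2)$. By Lemma~\ref{l:tropp}, $\|\sum_aZ_aT_a\|_{OP}\le1/(4\sigma)$ with probability at least $3/4$. In that case every $u\in\cF$ with $\|u\|_{L^2(\nu)}=1$ satisfies
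\begin{equation}\label{e:noise}
\Big|2\sigma\int u^2\langle Z,\mu-x\rangle\,d\nu\Big|\le\frac{t^2+e(u)^2}{2},\qquad\text{where } e(u)^2=\int u^2\|\mu-x\|^2d\nu .
\end{equation}
Call $y$ \emph{good} if \eqref{e:noise} holds for all such $u$ and $\|Z\|\le10\sqrt d$. This has probability at least $0.74$, and a good $y$ is not discarded.

Write $\|\mu-y\|^2=\|\mu-x\|^2-2\sigma\langle Z,\mu-x\rangle+\sigma^2\|Z\|^2$, and compare $u_y$ with a minimizer for $\rad(x)$. For good $y$, \eqref{e:noise} gives
\[
e(u_y)^2-\tfrac12\big(t^2+e(u_y)^2\big)\le t^2+t^2+t^2 .
\]
Hence $e(u_y)\le\sqrt7\,t<2.7t$. So the computed mean is returned, and it is within $3t$ of $x$.

The procedure actually draws $y$ from $\cN(z,\sigma^2I)$. By Cauchy--Schwarz, the good set has probability at least
\[
0.74^2\exp(-\|x-z\|^2/\sigma^2)\ge\tfrac12(8r)^{-8\cdot200^2}
\]
under that law. Polynomially many repetitions therefore suffice.
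\end{proof}

To \emph{prune} a set of points at scale $t$ is to keep a maximal subset with pairwise distances greater than $20t$.

\subsection{Annealing down to the noise level}

\begin{lemma}[Halving the radius]\label{l:halve}
Suppose we are given a cover as in Proposition~\ref{p:features} with $R\ge3200\sqrt L$. In polynomial time and with high probability, we can compute an $R/2$-cover of $S$ consisting of at most $N$ points of $B(0,5N)$.
\end{lemma}
\begin{proof}
Let $t=R/100\ge32\sqrt L$ and $\sigma_0=t/(200\sqrt L)$. In each cell $\nu_z$, learn a feature space with $b=1$ and $c=1/20000$, and run $\textsc{Search}(z,t)$. Prune the union of the outputs at scale $t$.

By Assumption~\ref{a:main}, a subset of $S$ with pairwise distances greater than $2\sqrt L$ has at most $N$ points. The pruned points lie within $4t$ of points of $S$ that are more than $12t$ apart. So there are at most $N$ of them.

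Let $S_0$ be a maximal subset of $S$ with pairwise distances greater than $2\sqrt L$, and fix $x\in S_0$. Some cell $\nu=\nu_z$ gives mass at least $N^{-2}$ to $B(x,\sqrt L)$. By \eqref{e:window}, $\|x-z\|\le R+7\sqrt L\le200t$. We claim that $\rad(x)\le t$ in this cell.

Let $h(y)$ indicate that the point of $S_0$ nearest to $y$ is within $t/4$ of $x$, and put $g=P_{\sigma_0}h$. Take $\mu\in S$. By Lemma~\ref{l:voronoi}, the point of $S_0$ nearest to $\mu+\sigma_0Z$ is farther than $t/8$ from $\mu$ with probability at most
\[
N\exp\big(-(t/16)^2/(8\sigma_0^2)\big)\le N^{-10}.
\]
Thus $g\ge1/2$ on $S\cap B(x,\sqrt L)$, and $g\le N^{-10}$ on $S\setminus B(x,3t/8)$. In particular, $\|g\|_{L^2(\nu)}\ge1/(2N)$. Take $u\in\cF$ within $N^{-10}$ of $g$ in $L^4(\nu)$, and hence in $L^2(\nu)$. Then
\[
\Big(\int u^2\|\mu-x\|^2d\nu\Big)^{1/2}\le\frac{3t}8\|g\|_{L^2(\nu)}+4N^{-9}\le t\,\|u\|_{L^2(\nu)},
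\]
which proves the claim.

By Lemma~\ref{l:search}, every $x\in S_0$ is within $3t$ of an output. So every point of $S$ is within $2\sqrt L+3t+20t\le R/2$ of the pruned set.
\end{proof}

Start with $\cZ=\{0\}$ and $R=N$. After $O(L)$ applications of the lemma, we have a cover with $1600\sqrt L\le R<3200\sqrt L$. We fix this cover from now on and put $R_1=R+13\sqrt L$. By \eqref{e:window},
\begin{equation}\label{e:tails}
\nu_z\big(\R^d\setminus B(z,R_1)\big)\le N^{-10},\qquad\sum_z\int\|\mu-z\|^2d\nu_z\le2R_1^2 .
\end{equation}

\subsection{Annealing below the noise level}

Choose $k$ with $2/(k+2)\le\gamma$. In each cell, learn a final feature space with $b=C_k$ and $c=\sigma_k/3200$. We continue annealing inside this space.

Let $t_j=2^{-j}N$ and $\cY^0=\{0\}$. For $j\ge1$, run $\textsc{Search}(y,t_j)$ for every $y\in\cY^{j-1}$, and prune the outputs at scale $t_j$ to obtain $\cY^j$. Stop, omitting level $j$, as soon as $t_j<1/N$ or $|\cY^j|>4N$. Let $\cY_z$ be the union of the lists obtained in the cell of $z$. It consists of $O(NL)$ points of $B(0,5N)$.

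For the analysis, fix a $9\eta$-cover $S_\eta\subseteq S$ of $S$ with at most $M$ points.

\begin{lemma}[The final lists]\label{l:lists}
With high probability, in every cell and for every $x\in S_\eta$,
\[
\dist(x,\cY_z)\le46\max\{\rad(x),\eta\}.
\]
\end{lemma}
\begin{proof}
The points of $\cY^j$ lie within $4t_j$ of points of $S$ that are more than $12t_j$ apart. By part 1 of Proposition~\ref{p:partition}, the procedure does not stop while $t_j\ge\eta$.

We claim that $\dist(x,\cY^j)\le23t_j$ whenever $t_j\ge\max\{\rad(x),\eta\}$. This is clear for $j=0$. If it holds for $j-1$, some $y\in\cY^{j-1}$ is within $46t_j$ of $x$. Lemma~\ref{l:search} then gives an output within $3t_j$ of $x$, and pruning adds at most $20t_j$. Now take the largest admissible $j$. If there is none, use $\|x\|\le t_0$.
\end{proof}

\subsection{Fitting the weights}

In each cell, assign a matrix $Q_y\succeq0$ to every $y\in\cY_z$. Put $q_y=F^\top Q_yF\ge0$ and $q=\sum_yq_y$. We interpret $q_y(\mu)$ as the fraction of the mass at $\mu$ that is sent to $y$. The algorithm minimizes
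\begin{equation}\label{e:program}
\Phi_z=\sum_{y\in\cY_z}\int q_y\|\mu-y\|^2\,d\nu_z+R_1^2\int(q-1)^2\,d\nu_z .
\end{equation}
This is a convex quadratic function of the $Q_y$, and its coefficients are given by the moments in Proposition~\ref{p:features}.

We impose a polynomial bound on $\sum_y\Tr Q_y$. By the conditioning property, this bound can be chosen to allow every solution with $\int q\,d\nu_z\le3$. On this domain, the estimated objective is uniformly within any desired inverse polynomial of the true one. It remains convex if we project the estimated fourth moment, viewed as an $r^2\times r^2$ matrix, onto the positive semidefinite cone. So in polynomial time we can minimize $\Phi=\sum_z\Phi_z$, and evaluate it at our solution, up to error $N^{-2}$. Since $Q_y=0$ is feasible, our solution has $\Phi\le2R_1^2$.

\begin{lemma}[The objective bounds the error]\label{l:sound}
From this solution we can compute, in polynomial time and with high probability, a distribution $\hat\rho$ with $W_1(\hat\rho,\rho)\le9\sqrt\Phi+1/N$.
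\end{lemma}
\begin{proof}
Define signed measures
\[
\tilde\nu_z=\sum_y\Big(\int q_y\,d\nu_z\Big)\delta_y+\Big(\int(1-q)\,d\nu_z\Big)\delta_z,\qquad\tilde\rho=\sum_z\tilde\nu_z .
\]
The total mass of $\tilde\rho$ is one. For a $1$-Lipschitz function $f$,
\[
\int f\,d(\nu_z-\tilde\nu_z)=\int(f-f(z))(1-q)\,d\nu_z+\sum_y\int(f-f(y))\,q_y\,d\nu_z .
\]
Sum over $z$ and apply Cauchy--Schwarz. By \eqref{e:tails}, the first terms contribute at most $\sqrt{2\Phi}$. The second terms contribute at most $\sqrt\Phi\,(1+\sqrt\Phi/R_1)^{1/2}$. Hence $\int f\,d(\rho-\tilde\rho)\le3\sqrt\Phi$.

Let $\mathcal A=\cZ\cup\bigcup_z\cY_z$. Taking $f=\dist(\cdot,\mathcal A)$ shows that some distribution on $\mathcal A$ is within $3\sqrt\Phi$ of $\rho$ in $W_1$. Let $\hat\rho$ be the distribution on $\mathcal A$ that is closest to $\tilde\rho$ when tested against $1$-Lipschitz functions. It is found by a linear program. The triangle inequality gives $W_1(\hat\rho,\rho)\le9\sqrt\Phi$. Using sufficiently accurate estimates of the weights of $\tilde\rho$, normalized to sum to one, adds at most $1/N$.
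\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Every step takes polynomial time; we halt the algorithm if it exceeds its budget. By a union bound, all the high probability events hold together with probability at least $1-1/N$. Let $\hat\Phi\ge0$ be our estimate of $\Phi$, and output $\hat e=9\hat\Phi^{1/2}+10/N$. Lemma~\ref{l:sound} gives $W_1(\hat\rho,\rho)\le\hat e$. It remains to bound the optimal value of $\Phi$.

Put $\eta_0=\eta\log M$ and $\Lambda=(\sqrt L/\eta_0)^{1/(k+2)}$. If $\Lambda<C_k$, then $\eta_0\gtrsim\sqrt L$, and the bound $\Phi\le2R_1^2\lesssim L$ already proves the theorem. So assume $\Lambda\ge C_k$. Then $\eta_0\le\sqrt L$, and hence $9\eta\le R_1$.

Fix a cell $\nu=\nu_z$. If $S_\eta\cap B(z,2R_1)$ is empty, then $\nu$ has mass at most $N^{-10}$ by \eqref{e:tails}, and we take all $Q_y=0$. Otherwise list the points of $S_\eta\cap B(z,2R_1)$, with repetitions, as $x_1,\dots,x_M$. Let $u_{\omega,j}$ be the functions from Proposition~\ref{p:partition}. Choose $\hat u_{\omega,j}\in\cF$ within $N^{-10}$ of $u_{\omega,j}$ in $L^4(\nu)$. Since $|u_{\omega,j}|\le C_k$ on $S$,
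\begin{equation}\label{e:squares}
\|\hat u_{\omega,j}^2-u_{\omega,j}^2\|_{L^2(\nu)}\lesssim N^{-10}.
\end{equation}
Let $y_j$ be a point of $\cY_z$ nearest to $x_j$, and set
\[
q_y=\E_\omega\sum_{j:\,y_j=y}\hat u_{\omega,j}^2 .
\]
Each $q_y$ has the form $F^\top Q_yF$ with $Q_y\succeq0$. By \eqref{e:unity}, \eqref{e:squares} and $M\le4N$, we have $\int q\,d\nu\le3$, and the second term of \eqref{e:program} is $O(L\Lambda^{-2k}\nu(S)+N^{-7})$.

For the first term, Lemma~\ref{l:lists} and the definition of $\rad$ show that every $u\in\cF$ satisfies
\[
\int u^2\|\mu-y_j\|^2d\nu\lesssim\int u^2\big(\|\mu-x_j\|^2+\eta^2\big)\,d\nu .
\]
Apply this to each $\hat u_{\omega,j}$. By \eqref{e:squares}, replacing $\hat u_{\omega,j}$ with $u_{\omega,j}$ on the right changes the total by $O(N^{-7})$. For $\mu\in S\cap B(z,R_1)$, we have $\min_j\|\mu-x_j\|\le9\eta$ and $\max_j\|\mu-x_j\|\le3R_1$. The remaining points have mass at most $N^{-10}$. So \eqref{e:unity} and \eqref{e:width} give
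\[
\Phi_z\lesssim\big(\eta_0^2\Lambda^4+L\Lambda^{-2k}\big)\,\nu_z(S)+N^{-7}.
\]
Our choice of $\Lambda$ makes the two terms in parentheses equal. Sum over the at most $N$ cells, and use $\eta\ge1/N$:
\[
\hat e\lesssim\eta_0\Lambda^2=\eta_0\big(\sqrt L/\eta_0\big)^{2/(k+2)}\le\eta_0^{1-\gamma}L^{\gamma/2}.\qedhere
\]
\end{proof}

\section{Finite Mixtures: Attaining the Cram\'er--Rao Bound}

Let $p=\sum_{i=1}^Kw_i\,\cN(\mu_i,I_d)$, with all means in $B(0,D)$ and $D\ge1$. Let $\gmle$ be the inverse Fisher information for the means when the weights are known. This is the parametrization used by \citet{qr}. Let $\cI$ be the Fisher information for the full parameter $\theta=(\mu_1,\dots,\mu_K,w)$, on the affine space $\sum_iw_i=1$. Since $\gmle^{-1}$ is a diagonal block of $\cI$, we have $\|\gmle\|_{OP}\le\|\cI^{-1}\|_{OP}$.

\begin{theorem}[Main, Fisher information suffices]\label{t:fisher}
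There are algorithms that are given $D$, a number $\kappa$, an accuracy $\epsilon\in(0,1)$ and samples from $p$, and that have the following guarantees. Each holds with probability at least $1-\epsilon$, up to relabeling the components.
\begin{enumerate}[leftmargin=*]
\item Suppose $\|\gmle\|_{OP}\le\kappa$. In time $\poly(d,D,\kappa,1/\epsilon)$, the first algorithm finds $K$ and estimates every mean and every weight to within $\epsilon$.
\item Suppose $\|\cI^{-1}\|_{OP}\le\kappa$ and $n\ge\poly(d,D,\kappa,1/\epsilon)$. From $n$ samples and in time $\poly(n)$, the second algorithm outputs $\hat\theta$ with
\[
\Big\|\sqrt n\,(\hat\theta-\theta)-\cI^{-1}\frac1{\sqrt n}\sum_{j=1}^n\nabla_\theta\log p_\theta(X_j)\Big\|\le\epsilon .
\]
\end{enumerate}
In particular, taking $\epsilon=n^{-c}$ for a small constant $c>0$ gives $\sqrt n(\hat\theta-\theta)\xrightarrow{d}\cN(0,\cI^{-1})$.
\end{theorem}

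Fisher information describes only infinitesimal changes of the means. The next lemma shows that it also controls the oracle risk, which is what Theorem~\ref{t:main} needs.

\begin{lemma}[Fisher information bounds the oracle risk]\label{l:fisher}
If $\|\gmle\|_{OP}\le\kappa$, then every weight is at least $1/\kappa$, the means are at least $1/(9\kappa^3)$ apart, and
\[
\risk_n(\{\mu_1,\dots,\mu_K\})\le34D\kappa^4/\sqrt n .
\]
\end{lemma}

The lemma and the theorem are proved in Appendix~\ref{s:fisher}.

\section{Conclusion}

Under a local mass bound, Gaussian deconvolution can be done in polynomial time at nearly the accuracy available to an estimator that knows the support. The result is a statement about complexity. The exponents are very large, and the algorithm does not run gradient descent on a score matching loss. We do not know whether the local mass bound can be removed, or whether the error can be reduced to $O(\eta)$ in polynomial time.

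\appendix

\section{Partitions of unity: proof of Proposition~\ref{p:partition}}\label{s:partition}

\subsection{The packing bound}

We use Assouad's argument. Suppose $S$ contains $4N$ points with minimum distance $\Delta>8\eta$, and group them into $2N$ pairs. For $v\in\{0,1\}^{2N}$, let $\rho_v$ be uniform on the points that $v$ selects, one from each pair. Then $W_1(\rho_v,\rho_{v'})\ge\Delta\|v-v'\|_1/(2N)$.

Given an estimator $\hat\rho$, let $\hat v$ minimize $W_1(\hat\rho,\rho_{\hat v})$. By the triangle inequality, $W_1(\hat\rho,\rho_v)\ge\Delta\|\hat v-v\|_1/(4N)$. Flipping one coordinate of $v$ changes the law of $N$ samples by at most $1/2$ in total variation. So for uniformly random $v$, each coordinate of $\hat v$ is wrong with probability at least $1/4$. It follows that $\risk_N(S)\ge\Delta/8>\eta$, a contradiction. This proves part 1.

\subsection{Approximating Lipschitz functions}

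\begin{lemma}\label{l:dual}
Let $f$ be $\ell$-Lipschitz, with $|f|\le1$ and $\eta\ell\le1/2$. There is a function $h$ with $\|h\|_\infty\le5N$ such that $|f-Ph|\le2\eta\ell$ on $S$.
\end{lemma}
\begin{proof}
Let $\rho_0,\rho_1$ be distributions on $S$, and put $\beta=\|p_{\rho_0}-p_{\rho_1}\|_1$. If $\beta\le1/N$, the laws of $N$ samples are within $1/2$ in total variation. The two risks of any estimator then sum to at least $W_1(\rho_0,\rho_1)/2$, so $W_1(\rho_0,\rho_1)\le4\eta$. If $\beta>1/N$, apply this to $\rho_0$ and $\rho_0+(\rho_1-\rho_0)/(N\beta)$. In both cases, $W_1(\rho_0,\rho_1)\le4\eta(1+N\beta)$. Therefore
\[
\sup_{\rho_0,\rho_1}\ \min_{\|h\|_\infty\le4\eta\ell N}\ \int(f-Ph)\,d(\rho_0-\rho_1)\le4\eta\ell .
\]
Both domains are convex and compact, in the weak and weak$^*$ topologies respectively. The objective is affine and continuous in $h$, and in the pair $(\rho_0,\rho_1)$. Under these conditions the minimax theorem \citep{sion} lets us exchange the supremum and the minimum. So there is an $h$ with $\|h\|_\infty\le2N$ for which $f-Ph$ has oscillation at most $4\eta\ell$ on $S$. Add to $h$ the midpoint of the range of $f-Ph$ on $S$. This constant has absolute value at most $2N+1$.
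\end{proof}

\subsection{Constructing the partition}

\paragraph{A random Lipschitz partition.} Let $t=8\eta\Lambda$. Let $\omega_1,\dots,\omega_M$ be independent, with $\Pr[\omega_j\ge i]=(1-1/\Lambda)^i$ for integers $i\ge0$. Suppressing the dependence on $\omega$, define
\[
a_j(\mu)=t\omega_j-\|\mu-x_j\|,\qquad f_j=\min\Big\{1,\ \frac1t\Big(a_j-\max_{i\ne j}a_i\Big)_+\Big\}.
\]
Each $f_j$ is $(2/t)$-Lipschitz. At any $\mu$, at most one $f_j$ is positive. We call its index \emph{active}. An active index satisfies
\begin{equation}\label{e:active}
\|\mu-x_j\|\le\min_i\|\mu-x_i\|+t\max_i\omega_i .
\end{equation}
A union bound on the geometric tails gives $\E\max_i\omega_i^2\lesssim(\Lambda\log M)^2$.

Fix $\mu$. Conditioning on the other coordinates of $\omega$ gives
\[
\Pr\Big[a_j\ge\max_{i\ne j}a_i+t\Big]\ge(1-1/\Lambda)\Pr\Big[a_j\ge\max_{i\ne j}a_i\Big].
\]
As $j$ varies, the events on the left are disjoint and those on the right cover the sample space. So with probability at least $1-1/\Lambda$, some $f_j(\mu)$ equals $1$.

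\paragraph{Simultaneous approximation.} Fix $\omega$. For signs $\xi\in\{\pm1\}^M$, the function $\sum_j\xi_jf_j$ is bounded by $1$ and is $(4/t)$-Lipschitz. Lemma~\ref{l:dual} gives $h_\xi$ with $\|h_\xi\|_\infty\le5N$ and $|Ph_\xi-\sum_j\xi_jf_j|\le1/\Lambda$ on $S$. Put $g_j=P(\E_\xi[\xi_jh_\xi])$, where $\xi$ is uniform. Bessel's inequality on the cube gives
\begin{equation}\label{e:bessel}
\sum_j\big(g_j(\mu)-f_j(\mu)\big)^2\le\Lambda^{-2}\qquad(\mu\in S).
\end{equation}
The right side does not grow with $M$.

\paragraph{Sharpening.} By \eqref{e:bessel}, the inactive indices contribute at most $\Lambda^{-2k}$ to $\sum_jg_j^{2k}$. An active index contributes at most $(1+1/\Lambda)^{2k}$. With probability at least $1-1/\Lambda$, there is an active index that contributes at least $(1-1/\Lambda)^{2k}$. Hence
\[
\Theta:=\E_\omega\sum_jg_j^{2k}=1+O_k(1/\Lambda)\qquad\text{on }S .
\]
In particular, $|\Theta-1|\le1/2$ if $C_k$ is large enough. Let $T$ be the Taylor polynomial of degree $k-1$ of $x^{-1/2}$ at $x=1$, and define
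\[
u_{\omega,j}=g_j^k\,T(\Theta).
\]
These functions are $O_k(1)$ on $S$. Moreover $\E_\omega\sum_ju_{\omega,j}^2=\Theta\,T(\Theta)^2=1+O_k(\Lambda^{-k})$, which is \eqref{e:unity}. For \eqref{e:width}, use \eqref{e:active} for the active index and the bound $\Lambda^{-2k}$ for the others.

\paragraph{Products.} Let $J=2k^2$, and let $Z_1,\dots,Z_J$ be independent standard Gaussian vectors with average $\bar Z$. The differences $Z_i-\bar Z$ are independent of $\bar Z\sim\cN(0,\sigma_k^2I)$. So for any bounded $h_1,\dots,h_J$,
\[
\prod_{i=1}^JPh_i=P_{\sigma_k}h,\qquad\text{where } h(y)=\E\prod_{i=1}^Jh_i(y+Z_i-\bar Z).
\]
Each $u_{\omega,j}$ is a linear combination of products of at most $k+2k(k-1)\le J$ functions $Ph_i$ with $\|h_i\|_\infty\le5N$. The absolute values of the coefficients sum to $O_k(M^{k-1})$. Padding shorter products with $h_i=1$, we obtain $u_{\omega,j}=P_{\sigma_k}h_{\omega,j}$ with $\|h_{\omega,j}\|_\infty\le N^{O_k(1)}$. This proves part 2. \qed

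\section{Learning a feature space: proof of Proposition~\ref{p:features}}\label{s:features}

Let $z$ be the center of the cell. Write $x=\mu-z$ and $s=L/(256R^2)\le1/256$. Since $\|x\|^2\le2R^2+2(\|x\|-R)_+^2$, the bound \eqref{e:window} gives
\begin{equation}\label{e:moment}
\int e^{8s\|x\|^2}d\nu\le e^{16sR^2}\le N .
\end{equation}
For an integer $m=O(L)$ chosen below, define
\[
\psi(x)=\big(1,\sqrt{s/m}\;x\big)\in\R^{d+1},\qquad\Psi(x)=\psi(x)^{\otimes m}.
\]
Then $\|\Psi(x)\|\le e^{s\|x\|^2/2}$. We first approximate $P_\sigma h$ by a linear function of $\Psi$, and then compress $\Psi$.

\subsection{Polynomial approximation by analytic continuation}

At small noise levels, a truncated Taylor series of $P_\sigma h$ can grow too quickly for \eqref{e:moment}. We use the classical remedy of expanding after a conformal change of variable.

\begin{lemma}\label{l:poly}
Let $a=\sigma\sqrt s$ and $\tau_0=\tanh(\pi/(4a))<1$. If $\|h\|_\infty\le1$, there is a tensor $A$ with $\|A\|\le2\cdot4^m$ such that
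\[
|P_\sigma h(z+x)-\langle A,\Psi(x)\rangle|\le\frac{\tau_0^m}{1-\tau_0}\,e^{s\|x\|^2/2}\qquad\text{for all }x\in\R^d .
\]
\end{lemma}
\begin{proof}
Consider the entire function
\[
g_x(\lambda)=\E\Big[h(z+\sigma Z)\exp\Big(\frac{\lambda\langle Z,x\rangle}{\sigma}-\frac{\lambda^2\|x\|^2}{2\sigma^2}\Big)\Big]=\sum_{j\ge0}\lambda^j\,\frac{\langle h_j,x^{\otimes j}\rangle}{\sigma^j\sqrt{j!}} .
\]
Here the $h_j$ are the normalized Hermite coefficient tensors of $h(z+\sigma\,\cdot)$, so $\sum_j\|h_j\|^2\le1$. We have $g_x(1)=P_\sigma h(z+x)$. Taking absolute values inside the expectation gives
\[
|g_x(\lambda)|\le\exp\big((\operatorname{Im}\lambda)^2\|x\|^2/(2\sigma^2)\big)\le e^{s\|x\|^2/2}\qquad\text{if }|\operatorname{Im}\lambda|\le a .
\]

The function $\chi(\tau)=\frac{2a}{\pi}\log\frac{1+\tau}{1-\tau}$ maps the unit disk into this strip, with $\chi(0)=0$ and $\chi(\tau_0)=1$. By Cauchy's estimate, every Taylor coefficient of $g_x\circ\chi$ is at most $e^{s\|x\|^2/2}$ in absolute value. Truncate this series at degree $m$ and evaluate at $\tau_0$. The result approximates $g_x(1)$ with the stated error, and it equals
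\[
\sum_{j\le m}\beta_j\frac{\langle h_j,x^{\otimes j}\rangle}{\sigma^j\sqrt{j!}},\qquad\beta_j=\sum_{i\le m}\tau_0^i\,[\tau^i]\chi(\tau)^j ,
\]
where $[\tau^i]$ extracts a coefficient. Since $|\chi|\le a$ on the circle $|\tau|=1/2$, we have $|\beta_j|\le2^{m+1}a^j$. So the polynomial is $\sum_{j\le m}s^{j/2}\langle c_j,x^{\otimes j}\rangle/\sqrt{j!}$, for real tensors $c_j$ with $\sum_j\|c_j\|^2\le4^{m+1}$.

The tensor $\Psi(x)$ consists of $\binom mj$ blocks equal to $(s/m)^{j/2}x^{\otimes j}$, for each $j\le m$. Let $A$ equal $m^{j/2}c_j/(\binom mj\sqrt{j!})$ on each of these blocks. Then $\langle A,\Psi(x)\rangle$ is the polynomial above. Finally, $\binom mj\ge(m/j)^j$ and $j!\ge(j/e)^j$ give
\[
\|A\|^2=\sum_{j\le m}\frac{m^j\|c_j\|^2}{\binom mj\,j!}\le e^m4^{m+1}\le(2\cdot4^m)^2.\qedhere
\]
\end{proof}

It suffices to treat $\sigma=cR/\sqrt L$, because additional smoothing can be absorbed into $h$. Then $a=c/16$ is a constant. By Lemma~\ref{l:poly} and \eqref{e:moment}, we can choose $m=O(L)$ so that every $h$ with $\|h\|_\infty\le N^b$ has a tensor $A$ satisfying
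\begin{equation}\label{e:approx}
\|A\|\le N^{O(1)},\qquad\|P_\sigma h-\langle A,\Psi\rangle\|_{L^4(\nu)}\le N^{-10}/2 .
\end{equation}

\subsection{Compressing the tensor power}

Let $\delta$ be a small inverse polynomial. We construct matrices $V_j$ with orthonormal rows, acting on $(\R^{d+1})^{\otimes j}$, starting from $V_0=1$. Given $V_{j-1}$, put
\[
y_j(x)=(V_{j-1}\otimes I)\,\psi(x)^{\otimes j},\qquad G_j=\int y_jy_j^\top d\nu .
\]
Compute a symmetric estimate of $G_j$ with error at most $\delta$ in operator norm. Let the columns of $U_j$ be its orthonormal eigenvectors with eigenvalue at least $2\delta$, and set $V_j=U_j^\top(V_{j-1}\otimes I)$. We store only the $U_j$. The feature map is $F=V_m\Psi$.

With $\Pi_j=I-U_jU_j^\top$, we have
\begin{equation}\label{e:pca}
U_j^\top G_jU_j\succeq\delta I,\qquad\Pi_jG_j\Pi_j\preceq3\delta I .
\end{equation}
By \eqref{e:moment}, $\Tr G_j\le N$. So $U_j$ has at most $N/\delta$ columns at every step. The first inequality in \eqref{e:pca}, for $j=m$, is the conditioning property.

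\paragraph{Access.} Split the second view of a sample into four views with covariance $8I$. Any one of these can be split into $m$ further views $Y_1,\dots,Y_m$ with covariance $8mI$. Put $\hat\psi_i=\psi(Y_i-z)$. Given $\mu$, these vectors are independent with mean $\psi(x)$. For $(v_0,v)\in\R^{d+1}$, Cauchy--Schwarz and $8s\le1/2$ give
\[
\E\langle(v_0,v),\hat\psi_i\rangle^2=\big(v_0+\sqrt{s/m}\,\langle v,x\rangle\big)^2+8s\|v\|^2\le\Big(1+\frac{2s\|x\|^2}m\Big)\big(v_0^2+\|v\|^2\big).
\]
So the second moment matrix of $\hat\psi_1\otimes\dots\otimes\hat\psi_j$ has operator norm at most $e^{2s\|x\|^2}$. Therefore
\[
\hat y_j=(V_{j-1}\otimes I)(\hat\psi_1\otimes\dots\otimes\hat\psi_j)
\]
has conditional mean $y_j(x)$ and conditional second moment at most $(d+1)(N/\delta)e^{2s\|x\|^2}$. It is computed in polynomial time from $\hat y_1=\hat\psi_1$ and $\hat y_j=(U_{j-1}^\top\hat y_{j-1})\otimes\hat\psi_j$. Likewise, $U_m^\top\hat y_m$ is conditionally unbiased for $F$, and a view is itself conditionally unbiased for $\mu$.

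Each integrand we need, including that of $G_j$, is a sum of products of at most four coordinates of $y_j$, $F$ or $\mu$. Estimate the factors from different views, and multiply by the indicator that the sample was assigned to $z$. The result is unbiased for the integral against $\nu$. By \eqref{e:moment} its variance is polynomial, so Chebyshev's inequality gives the required accuracy. This justifies the construction and proves the access property.

\paragraph{Approximation.} Let $\|A\|\le1$, and let $E=\langle A,\Psi\rangle-\langle V_mA,F\rangle$. Telescoping the projections $V_j^\top V_j\otimes I$ gives
\[
E=\sum_{j=1}^m(\Pi_jy_j)^\top A_j\,\psi^{\otimes(m-j)} .
\]
Here $A_j$ is $(V_{j-1}\otimes I)A$ reshaped as a matrix, so its Frobenius norm is at most one. The $j$th term is at most $\|A_j^\top\Pi_jy_j\|\,e^{s\|x\|^2/2}$ in absolute value. By \eqref{e:pca},
\[
\int\|A_j^\top\Pi_jy_j\|^2d\nu=\Tr(A_j^\top\Pi_jG_j\Pi_jA_j)\le3\delta .
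\]
This uses only the operator norm of the discarded part, which is why no bound on the rank is needed.

Cauchy--Schwarz and \eqref{e:moment} now give $\int|E|\,d\nu\le m\sqrt{3\delta N}$. We also have $|E|\le e^{s\|x\|^2/2}$, so
\[
\int E^4d\nu\le\Big(\int|E|\,d\nu\Big)^{1/2}\Big(\int|E|^7d\nu\Big)^{1/2}\le\big(mN\sqrt{3\delta N}\big)^{1/2}.
\]
The bound on $\|A\|$ in \eqref{e:approx} does not depend on $\delta$. So a sufficiently small inverse polynomial $\delta$ makes the compression error at most $N^{-10}/2$ in $L^4(\nu)$, for all the tensors in \eqref{e:approx} at once. This proves the approximation property. \qed

\section{Finite mixtures: proof of Theorem~\ref{t:fisher}}\label{s:fisher}

\subsection{Proof of Lemma~\ref{l:fisher}}

Let $\phi_i$ be the density of $\cN(\mu_i,I_d)$. For $c\in\R^K$, put $g=\sum_ic_i\phi_i$ and $v_i=c_i/w_i$. Moving the first coordinate of each $\mu_i$ at speed $v_i$ changes $p$ at rate $-\partial_1g$. The assumption on $\gmle$ therefore gives
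\[
\|v\|^2/\kappa\le\int(\partial_1g)^2/p .
\]
The ratio $-\partial_1g/p$ is the conditional expectation, given $X$, of $v_i(X-\mu_i)_1$, where $i$ is the random component label. By Jensen's inequality, its second moment is at most $\sum_iw_iv_i^2$ and its fourth moment is at most $3\|v\|^4$. The second moment bound, for coordinate vectors $v$, gives $w_i\ge1/\kappa$. Hence $K\le\kappa$. The fourth moment bound and H\"older's inequality give
\[
\|v\|^2/\kappa\le\|\partial_1g\|_1^{2/3}\big(3\|v\|^4\big)^{1/3},\qquad\text{that is,}\qquad\|v\|^2\le3\kappa^3\|\partial_1g\|_1^2 .
\]

Taylor's formula gives $\|\partial_1g\|_1\le2\|g\|_1/t+t\|\partial_1^2g\|_1/2$ for all $t>0$. Optimizing over $t$ yields $\|\partial_1g\|_1^2\le4\|g\|_1\|\partial_1^2g\|_1$. Moreover, $\|\partial_1^2g\|_1\le\sqrt2\|c\|_1$ and $\|c\|_1\le\|v\|$. Combining these bounds,
\begin{equation}\label{e:indep}
\|c\|_1\le17\kappa^3\Big\|\sum_ic_i\phi_i\Big\|_1 .
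\end{equation}
The separation claim follows by applying \eqref{e:indep} to $\phi_i-\phi_j$, whose $L^1$ norm is at most $\|\mu_i-\mu_j\|$.

By \eqref{e:indep} and the Hahn--Banach theorem, there are functions $h_i$ with $\|h_i\|_\infty\le17\kappa^3$ and $\int h_i\phi_j=\mathbf 1\{i=j\}$. For any weights on these means, the sample mean of $h_i$ estimates the $i$th weight with expected error at most $17\kappa^3/\sqrt n$. Projecting the estimates onto the simplex in $\ell_1$ at most doubles the $\ell_1$ error. The $W_1$ error is at most $D$ times the $\ell_1$ error, so the risk is at most $34DK\kappa^3/\sqrt n$. \qed

\subsection{Recovering the parameters}

Put $\alpha=\epsilon/(200\kappa^3)$ and $\beta=\epsilon/(4\kappa)$. By Lemma~\ref{l:fisher}, the means are more than $12\alpha$ apart, and Assumption~\ref{a:main} holds for every $N\ge\max\{2,d,D,\kappa\}$. Apply Theorem~\ref{t:main} with $\gamma=1/2$ and a sufficiently large $N=\poly(d,D,\kappa,1/\epsilon)$. With probability at least $1-\epsilon$, we get $W_1(\hat\rho,\rho)\le\alpha\beta$. An optimal coupling then moves mass at most $\beta$ by more than $\alpha$.

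Call an atom $y$ of $\hat\rho$ \emph{heavy} if $\hat\rho(B(y,2\alpha))\ge1/(2\kappa)$. Each ball $B(\mu_i,\alpha)$ has $\hat\rho$-mass at least $w_i-\beta$, so it contains a heavy atom. The complement of these balls has mass at most $\beta$, so every heavy atom is within $3\alpha$ of a mean. A maximal set of heavy atoms with pairwise distances greater than $6\alpha$ therefore contains exactly one point $\hat\mu_i$ within $3\alpha$ of each $\mu_i$. Finally, $\hat w_i=\hat\rho(B(\hat\mu_i,4\alpha))$ is within $\beta$ of $w_i$. This proves part 1.

\subsection{Attaining the Cram\'er--Rao bound}

This is the classical local analysis of maximum likelihood, with polynomial constants. Within distance $1/(2\kappa)$ of $\theta$, all weights are at least $1/(2\kappa)$. In that ball, each parameter derivative of the density of order at most three, divided by the density, is bounded by a polynomial in $\kappa$ and $D+\|x\|$. The same then holds for the derivatives of orders one to three of the log-density.

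Let $\ell_n$ be the average log-likelihood. By the Markov and Chebyshev inequalities, there is $H=\poly(d,D,\kappa,1/\epsilon)\ge1$ such that, with probability at least $1-\epsilon/2$,
\[
\|\nabla\ell_n(\theta)\|\le\frac H{\sqrt n},\qquad\|\nabla^2\ell_n(\theta)+\cI\|_{OP}\le\frac H{\sqrt n},\qquad\sup_{B(\theta,1/(2\kappa))}\|\nabla^3\ell_n\|\le H .
\]
Let $\alpha_0=1/(12\kappa H)$. If $n\ge(4\kappa H)^2$, then $\nabla^2\ell_n\preceq-I/(2\kappa)$ throughout $B(\theta,3\alpha_0)$.

For polynomially large $n$, part 1 applied to the same samples gives, after normalizing the weights, a parameter $\theta_0$ within $\alpha_0$ of $\theta$ with probability at least $1-\epsilon/2$. Let $\theta_1$ maximize the strongly concave function $\ell_n$ over $B(\theta_0,2\alpha_0)$. Since $\ell_n(\theta_1)\ge\ell_n(\theta)$, we have $\|\theta_1-\theta\|\le4\kappa H/\sqrt n$. This is less than $\alpha_0$ for polynomially large $n$, so $\theta_1$ is an interior point and $\nabla\ell_n(\theta_1)=0$. Expanding this equation around $\theta$ gives
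\[
\|\theta_1-\theta-\cI^{-1}\nabla\ell_n(\theta)\|\le12\kappa^3H^3/n .
\]
The right side is at most $\epsilon/(2\sqrt n)$ once $n\ge(24\kappa^3H^3/\epsilon)^2$. Projected gradient ascent finds a point $\hat\theta$ within $\epsilon/(2\sqrt n)$ of $\theta_1$ in time $\poly(n)$. This proves part 2. The final assertion of the theorem follows from the central limit theorem. \qed

\end{document}
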